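# Each Sample–Block Pair Pays the Smaller Constant: Tight Bounds for Variance Reduced Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that sample both a component function and a block of coordinates have cheap iterations, but their known total cost is no better than that of sampling components alone. We determine how far this cost can be reduced. Let the $n$ components be $L_i$-smooth, let their average be $\Lambda_l$-smooth in block $l$, and let $E$ be the set of pairs $(i,l)$ such that component $i$ may depend on block $l$. Put
$$W=\sum_{(i,l)\in E}\sqrt{\min\{L_i/n,\ \Lambda_l\}}.$$
For small $\epsilon$, every randomized algorithm needs $\Omega(WR/\sqrt\epsilon)$ partial gradients to reach accuracy $\epsilon$ from distance $R$. A new proximal method attains this bound, up to a constant on quadratics and linear predictors and up to $O(\sqrt{\log(2|E|)})$ in general. The saving over all methods that use whole component gradients or whole block gradients can be a factor of order $n$. We also show that the extra $\sqrt B$ in the proximal rate of AVRBCD, where $B$ is the number of blocks, is not an artifact of its analysis.

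## 1 Introduction

We study the number of partial gradients needed to solve
$$\min_x F^P(x)=F(x)+P(x),\qquad F=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where the $f_i$ are smooth and convex, and $P$ is convex and separable over $B$ blocks. A partial gradient is one block of the gradient of one component.

Stochastic gradient methods evaluate all blocks of one component at a time. Katyusha [1] accelerates variance reduction, and importance sampling improves its leading coefficient to $\sum_i\sqrt{L_i/n}$ component gradients [2, 3]. Lower bounds appear in [4, 5] for equal constants and in [3] for unequal ones.

Coordinate descent methods evaluate one block of all components at a time. APPROX [6] is an accelerated proximal method of this kind. Non-uniform sampling gives the leading coefficient $\sum_l\sqrt{\Lambda_l}$ block gradients [7, 8], and [9] gives a lower bound for span methods.

MRBCD [10] and S2CD [11] sample on both sides. Shen, Qian, Zhang and Zhou [12] accelerated this approach. Their method AVRBCD has leading coefficient $B\sqrt{n\tilde L}$ partial gradients, where $\tilde L=\max\{B\max_l\Lambda_l,\max_iL_i\}$. When $P\ne0$ their bound has a further factor $\sqrt B$, which they believed to come from the proof. The later method ADSG [13] avoids that factor by a reduction, but its bound does not improve on Katyusha's. We prove the following.

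1. No randomized algorithm has a leading coefficient of smaller order than $W$. This holds for every sparsity pattern and every choice of the constants.
2. The coefficient $W$ is attained with any separable $P$, up to the factor stated in the abstract. One-sided methods pay $\sqrt{L_i/n}$ on all pairs or $\sqrt{\Lambda_l}$ on all pairs, whereas the optimum takes the smaller one on each pair.
3. The factor $\sqrt B$ is real for AVRBCD with its prescribed parameters, although the problem does not require it.

## 2 Preliminary

### 2.1 Notation & Assumptions

Write $[x]_l$ for block $l$ of $x$ and $\nabla_l$ for the corresponding part of a gradient. We assume $P(x)=\sum_lP_l([x]_l)$ with each $P_l$ closed, proper and convex, and that (1) has a minimizer $x^*$. Set
$$g_i=f_i/n,\qquad \Delta(x)=F^P(x)-F^P(x^*),\qquad D_g(u,y)=g(u)-g(y)-\langle\nabla g(y),u-y\rangle .$$
A function $g$ is $M$-smooth along a subspace if $D_g(y+h,y)\le \frac M2\|h\|^2$ for all $y$ and all $h$ in that subspace.

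As in [12], $f_i$ is $L_i$-smooth and $F$ is $\Lambda_l$-smooth along block $l$. These constants are known positive upper bounds. We are also given a nonempty pattern $E\subseteq[n]\times[B]$ such that $f_i$ does not depend on block $l$ when $(i,l)\notin E$. For $e=(i,l)$ put $\lambda_e=\min\{L_i/n,\Lambda_l\}$, so that $W=\sum_{e\in E}\sqrt{\lambda_e}$.

A query $(i,l,x)$ returns $\nabla_lf_i(x)$. The function $P$ is known, and only queries are counted. The lower bounds remain valid if each query also returns $f_1(x),\dots,f_n(x)$.

### 2.2 Block Smoothness

We use two standard facts about a differentiable convex function $g$.

**Fact 1.** If $g$ is $m_l$-smooth along block $l$ for each $l\in I$, then it is $\sum_{l\in I}m_l$-smooth along their span.

Indeed, let $h=\sum_l h_l$ be the decomposition into blocks and $t_l=m_l/\sum_{l'}m_{l'}$. Convexity gives $D_g(y+h,y)\le\sum_lt_lD_g(y+h_l/t_l,y)$.

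**Fact 2.** If $g$ is $M$-smooth along a subspace with orthogonal projection $\Pi$, then
$$D_g(u,y)\ge\frac{\|\Pi(\nabla g(u)-\nabla g(y))\|^2}{2M}.$$

To see this, evaluate the nonnegative function $\psi=D_g(\cdot,y)$ at $u-\Pi\nabla\psi(u)/M$.

### 2.3 Empirical Risk Minimization

Call an instance *matrix-smooth* if there are matrices $H_i\succeq0$ such that $D_{g_i}(y+h,y)\le\frac12h^\top H_ih$ for all $y,h$, and the $l$-th diagonal block of $\sum_iH_i$ has norm at most $\Lambda_l$.

Every quadratic instance is matrix-smooth. So is every instance $f_i(x)=\phi_i(a_i^\top x)$ with $\gamma$-smooth losses, when $\Lambda_l$ is computed as usual from $H_i=\gamma a_ia_i^\top/n$.

## 3 Methodology

We first describe the hard instances and then the method that matches them.

### 3.1 Hard Instances

A *chain* is a function
$$h_e(u)=\tfrac12u^\top(T_e+\mu I)u-\beta_eu_1,\qquad u\in\mathbb R^N,$$
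that has a minimizer $u_e^*$, where $\mu\ge0$ and $T_e$ is tridiagonal with $0\preceq T_e\preceq\lambda_eI$. Let $\delta_e(q)$ be the least suboptimality of $h_e$ among vectors supported on the first $q$ entries.

We place one chain on each $e\in E$, and set $T_e=0$ and $\beta_e=0$ for $e\notin E$. Every block has dimension $nNM$, for a large integer $M$. With independent uniformly random orthogonal matrices $U_l$, write
$$[x]_l=U_l\,\mathrm{vec}(X_{1l},\dots,X_{nl}),\qquad X_{il}\in\mathbb R^{N\times M},$$
and define
$$g_i(x)=\sum_l\Big(\tfrac12\operatorname{tr}(X_{il}^\top T_{il}X_{il})-\beta_{il}(X_{il})_{11}\Big),\qquad P(x)=\tfrac\mu2\|x\|^2. \tag{2}$$

Different pairs act on orthogonal subspaces. Hence $g_i$ is $(L_i/n)$-smooth, $F$ is $\Lambda_l$-smooth along block $l$, and the pattern $E$ is respected.

Only the first column of $X_e$ has a linear term. The other columns are decoys, which prevent an algorithm from finding the chain by probing random directions.

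Tridiagonal chains are due to Nesterov [14], and their direct sums are used in [3, 4, 5, 9]. Our treatment of arbitrary queries adapts the idea of simulating them by Gaussian vectors from [15]. See [16, 17] for sharp bounds with a single matrix.

### 3.2 A Matching Method

**Ownership.** Split $E=E_1\sqcup E_2$. Pairs in $E_1$ are owned by their sample and will be estimated by variance reduction. Pairs in $E_2$ are owned by their block and will be evaluated at every step of that block.

Let $M_i>0$ be a smoothness constant of $g_i$ along the span of the blocks $l$ with $(i,l)\in E_1$. Put $M_i=0$ if there are no such blocks. The *weight* of the split is
$$V=\sum_{(i,l)\in E_1}\sqrt{M_i}+\sum_{(i,l)\in E_2}\sqrt{\Lambda_l}.$$
The *canonical split* takes $E_1=\{(i,l)\in E:L_i/n\le\Lambda_l\}$, with $M_i=L_i/n$ for every sample that owns a pair. It has $V=W$.

**Classes.** Let $J=1+\lceil\log_2|E|\rceil$ and $r_j=2^jV/|E|$ for $0\le j<J$. Sample $i$ belongs to the class $j(i)=\min\{j:r_j\ge\sqrt{M_i}\}$, which exists because $\sqrt{M_i}\le V$. Put $F_j=\sum_{i:j(i)=j}g_i$.

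Fix $\chi\ge1$ such that, for all points $y_0,\dots,y_{J-1}$, all $l$, and all $h$ in block $l$,
$$\sum_jD_{F_j}(y_j+h,y_j)\le\frac{\chi\Lambda_l}2\|h\|^2. \tag{3}$$
Since $D_{F_j}\le D_F$, the choice $\chi=J$ is always valid. On matrix-smooth instances $\chi=1$ is valid.

**Parameters.** Given $A_0>0$, set
$$c_l=\sqrt{\chi\Lambda_l}+A_0^{-1/2},\qquad Z=\sum_lc_l+\sum_jr_j,\qquad \eta_l=\frac{\sqrt{A_0}}{4c_l},\qquad a=\frac{\sqrt{A_0}}{4Z},$$
$$b=A_0/2,\qquad A_k=A_0+ka,\qquad K=\lceil7A_0/a\rceil,\qquad \pi_{il}=\min\{1,r_{j(i)}/c_l\}.$$

> **Algorithm 1.** Input: $x_0\in\operatorname{dom}P$ and $A_0$.
>
> Set $z_0=x_0$ and $w_j=x_0$ for all $j$. Query and store $\nabla_lg_i(x_0)$ for $(i,l)\in E_1$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $y=(A_kx_k+az_k)/A_{k+1}$, and $y_j=(A_{k+1}y-bw_j)/(A_{k+1}-b)$ for each $j$.
> 2. Draw one event: block $l$ with probability $c_l/Z$, or class $j$ with probability $r_j/Z$.
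> 3. *Block event $l$.* With independent $\xi_i\sim\mathrm{Bernoulli}(\pi_{il})$, compute
> $$v=\sum_{i:(i,l)\in E_2}\nabla_lg_i(y_{j(i)})+\sum_{i:(i,l)\in E_1}\Big[\nabla_lg_i(w_{j(i)})+\frac{\xi_i}{\pi_{il}}\big(\nabla_lg_i(y_{j(i)})-\nabla_lg_i(w_{j(i)})\big)\Big].$$
> Set $[z_{k+1}]_l=\operatorname{prox}_{\eta_lP_l}([z_k]_l-\eta_lv)$ and keep the other blocks of $z_k$. Set $x_{k+1}=y+\eta_l(z_{k+1}-z_k)/A_{k+1}$.
> 4. *Class event $j$.* Set $w_j=y$, $x_{k+1}=y$ and $z_{k+1}=z_k$. Query and store $\nabla_lg_i(w_j)$ for all $(i,l)\in E_1$ with $j(i)=j$.
>
> Output $x_K$.

The block step follows APPROX [6], with the sampling rates of [7, 8]. The snapshot weight is a form of Katyusha's negative momentum [1]. Separate evaluation points for different components appear in [18], and random snapshot times in [19].

Here the ownership split and the common mean $y=\big((A_{k+1}-b)y_j+bw_j\big)/A_{k+1}$ let every class and every block run at its own rate.

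### 3.3 Computational Complexity

**Proposition 1.** Algorithm 1 makes $O(|E|+V\sqrt{\chi A_0})$ queries in expectation.

*Proof.* In one iteration, a pair $(i,l)\in E_2$ is queried with probability $c_l/Z$, and a pair $(i,l)\in E_1$ with probability at most $2r_{j(i)}/Z$. Using $r_{j(i)}\le V/|E|+2\sqrt{M_i}$, we have
$$\sum_{(i,l)\in E_2}c_l\le\sqrt\chi V+|E|A_0^{-1/2},\qquad \sum_{(i,l)\in E_1}r_{j(i)}\le3V.$$
Since $Z\sqrt{A_0}\ge1$, there are $K\le29Z\sqrt{A_0}$ iterations. Initialization costs at most $|E|$ queries. ∎

## 4 Convergence Analysis

Each bound rests on one lemma, proved in the appendix.

### 4.1 Lower Bound

The first lemma says that, in effect, a query advances one chain by one entry.

**Lemma 1.** Let $Q\ge1$, and let $M\ge4(2Q+1)nBN$. Suppose that an algorithm makes at most $Q$ queries in expectation on the random instance (2). Then its output $\hat x$ satisfies
$$\mathbb E\Delta(\hat x)\ge\frac14\min\Big\{\sum_{e\in E}\delta_e(q_e):\ q_e\in\mathbb Z_{\ge0},\ \sum_eq_e\le2Q\Big\}.$$

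**Theorem 1.** Fix $E$, the constants $L_i,\Lambda_l$, and $Q\ge1$. For a suitable block size, the following hold for every randomized algorithm that makes at most $Q$ queries in expectation on each instance.

(a) Given $R>0$, there is a quadratic instance with $P=0$ and $\|x^*\|\le R$ on which
$$\mathbb E\Delta(\hat x)\ge\frac{W^2R^2}{128\,(4Q+|E|)^2}.$$

(b) Given $\mu>0$, there is a quadratic instance with $P=\frac\mu2\|\cdot\|^2$ and $\Delta(0)>0$ on which
$$\mathbb E\Delta(\hat x)\ge\frac14\exp\Big(-\frac{8Q\sqrt\mu}W\Big)\Delta(0).$$

*Proof.* It suffices to prove each bound on average over the $U_l$.

(a) Take $\mu=0$ and set
$$t=\frac{4Q+|E|}W,\qquad m_e=\lfloor t\sqrt{\lambda_e}\rfloor,\qquad m=\sum_{e\in E}m_e\ge4Q,\qquad \rho^2=\frac{R^2}m.$$
If $m_e=0$, use the zero chain. Otherwise use the following chain, padded to a common order $N$:
$$h_e(u)=\frac{\lambda_e}8\Big(u_1^2+\sum_{k=1}^{2m_e-2}(u_k-u_{k+1})^2+u_{2m_e-1}^2\Big)-\frac{\lambda_e\rho}4u_1 .$$
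It has a minimizer with entries $\rho(1-k/(2m_e))_+$ and squared norm at most $\rho^2m_e$. Thus the instance has a minimizer of norm at most $R$.

For $q\le2m_e-1$, the minimum of $h_e$ over the first $q$ entries is $-\frac{\lambda_e\rho^2}8(1-\frac1{q+1})$. So for $q<m_e$,
$$\delta_e(q)\ge\frac{\lambda_e\rho^2}{16m_e}\ge\frac{\rho^2m_e}{16t^2}.$$
If $\sum_e q_e\le2Q$, the pairs with $q_e\ge m_e$ contribute at most $2Q\le m/2$ to $\sum_e m_e$. Hence $\sum_e\delta_e(q_e)\ge R^2/(32t^2)$, and Lemma 1 gives (a).

(b) Take $N>2Q$ and $\theta_e=\exp(-2\operatorname{arsinh}\sqrt{\mu/\lambda_e})$. Then $\theta_e+\theta_e^{-1}-2=4\mu/\lambda_e$ and $\theta_e\ge \exp(-2\sqrt{\mu/\lambda_e})$. Define
$$u^\top T_eu=\frac{\lambda_e}4\Big(\sum_{k<N}(u_k-u_{k+1})^2+(1-\theta_e)u_N^2\Big),\qquad \beta_e=\rho_e\Big(\mu+\frac{\lambda_e(1-\theta_e)}4\Big).$$
Substitution shows that the minimizer has entries $\rho_e\theta_e^{k-1}$. Therefore $\delta_e(0)=\beta_e\rho_e/2$, which does not depend on $N$. Choose $\rho_e>0$ so that $\delta_e(0)=\sqrt{\lambda_e}$. Then $\Delta(0)=W$.

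Let $u$ be supported on the first $q<N$ entries. Its suboptimality is $\frac12(u-u_e^*)^\top(T_e+\mu I)(u-u_e^*)$, a sum of squares. Keep only the squares all of whose indices exceed $q$. They form the initial gap of the same chain, with order $N-q$ and with $\rho_e\theta_e^q$ in place of $\rho_e$. Thus $\delta_e(q)\ge\theta_e^{2q}\sqrt{\lambda_e}$.

Jensen's inequality with weights $\sqrt{\lambda_e}/W$ gives
$$\sum_e\delta_e(q_e)\ge\sum_e\sqrt{\lambda_e}\,\exp\big(-4q_e\sqrt{\mu/\lambda_e}\big)\ge W\exp(-8Q\sqrt\mu/W),$$
and Lemma 1 gives (b). ∎

### 4.2 Upper Bound

Define
$$\Psi(A,x,w)=\sum_j\Big[(A-b)F_j\Big(\frac{Ax-bw_j}{A-b}\Big)+bF_j(w_j)\Big].$$
By convexity, $\Psi(A,x,w)\ge AF(x)$. With $w$ denoting the snapshots after $k$ iterations, the potential is
$$\Phi_k=\Psi(A_k,x_k,w)+\tfrac12\|z_k-x^*\|^2+\sum_l\eta_lP_l([z_k]_l)+a\sum_{t<k}P(z_t)-A_kF^P(x^*).$$

**Lemma 2.** In Algorithm 1, $\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k$.

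**Theorem 2.** Algorithm 1 satisfies
$$\mathbb E\Delta(x_K)\le\frac{\Delta(x_0)}8+\frac{\|x_0-x^*\|^2}{16A_0}.$$

*Proof.* Summing the updates gives
$$A_K[x_K]_l=(A_0-\eta_l)[x_0]_l+a\sum_{t<K}[z_t]_l+\eta_l[z_K]_l .$$
The coefficients sum to $A_K$, and they are nonnegative because $\eta_l\le A_0/4$. Convexity of $P_l$ and the bound $\Psi\ge AF$ give
$$A_K\Delta(x_K)\le\Phi_K+\sum_l(A_0-\eta_l)P_l([x_0]_l).$$
Take expectations and replace $\Phi_K$ by $\Phi_0$, using Lemma 2. The right side becomes $A_0\Delta(x_0)+\frac12\|x_0-x^*\|^2$. Finally, $A_K\ge8A_0$. ∎

Restarts and the reduction of Allen-Zhu and Hazan [20] turn this into complexity bounds.

**Corollary 1.** Let $V$ be the weight of any split.

(a) If $F^P$ is $\mu$-strongly convex and $\epsilon\le1/2$, then $\mathbb E\Delta(\hat x)\le\epsilon\Delta(x_0)$ is reached with
$$O\big((|E|+V\sqrt{\chi/\mu})\log(1/\epsilon)\big)\quad\text{expected queries.}$$

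(b) If $\|x_0-x^*\|\le R$, then $\mathbb E\Delta(\hat x)\le\epsilon$ is reached with
$$O\big(|E|\log(2|E|)+VR\sqrt{\chi/\epsilon}\big)\quad\text{expected queries.}$$

*Proof.* (a) Take $A_0=1/\mu$. Since $\mu\|x_0-x^*\|^2\le2\Delta(x_0)$, each run divides the expected gap by at least four. Repeat, and apply Proposition 1.

(b) Along block $l$, the function $g_i$ is $M_i$-smooth if $(i,l)\in E_1$. It is $\Lambda_l$-smooth if $(i,l)\in E_2$, because $D_{g_i}\le D_F$. These constants sum to at most $V^2$, so $F$ is $V^2$-smooth by Fact 1.

Put $\mu_t=2^{-t}V^2$ and $G_t=F^P+\frac{\mu_t}2\|\cdot-x_0\|^2$, counting the new term as part of the regularizer. Comparison with $x^*$ shows that the minimizer of $G_t$ lies within $R$ of $x_0$.

Using $|E|$ queries, compute the minimizer $u_0$ of
$$F(x_0)+\langle\nabla F(x_0),x-x_0\rangle+P(x)+\mu_0\|x-x_0\|^2 .$$
This function lies above $G_0$, and its value at $x^*$ is at most $F^P(x^*)+\mu_0R^2$. Hence $G_0(u_0)-\min G_0\le\mu_0R^2$.

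Obtain $u_{t+1}$ by running Algorithm 1 on $G_t$ from $u_t$ with $A_0=1/\mu_t$. Write $d_t=\mathbb EG_t(u_t)-\min G_t$. Since $G_{t+1}\le G_t$ and $\min G_t\le\min G_{t+1}+\mu_tR^2/4$,
$$d_{t+1}\le d_t/4+\mu_tR^2/4 .$$
By induction $d_t\le\mu_tR^2$, and so $\mathbb E\Delta(u_t)\le\frac32\mu_tR^2$. Stop when this bound is at most $\epsilon$.

With $\tau=VR/\sqrt\epsilon$, the total cost is $O(|E|\log(2+\tau)+\sqrt\chi\,\tau)$. The claim follows from $|E|\log(2+\tau)\le|E|\log(2|E|)+\tau$. ∎

### 4.3 Overall Complexity

We now combine Theorem 1 with Corollary 1 for the canonical split.

**Corollary 2.** For every pattern and every choice of constants, the optimal expected number of queries over matrix-smooth instances of unrestricted block size is as follows. Here $C$ is an absolute constant.

| Setting | Complexity | Range |
|---|---|---|
| Convex, error $\epsilon$ | $\Theta(WR/\sqrt\epsilon)$ | $WR/\sqrt\epsilon\ge C\lvert E\rvert\log(2\lvert E\rvert)$ |
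| $\mu$-strongly convex, relative error $\epsilon\le1/8$ | $\Theta\big((W/\sqrt\mu)\log(1/\epsilon)\big)$ | $W/\sqrt\mu\ge\lvert E\rvert$ |

Without matrix smoothness the lower bounds still hold, and the upper bounds grow by at most $O(\sqrt{\log(2|E|)})$.

For the dense pattern with $L_i=L$ and $\Lambda_l=\Lambda$, we get $W=B\sqrt{n\min\{L,n\Lambda\}}$. The non-proximal coefficient of AVRBCD is therefore of optimal order exactly when $B\Lambda\lesssim L\lesssim n\Lambda$.

## 5 Examples

### 5.1 Sampling on Both Sides Is Necessary

Take $B=n$, the dense pattern, $L_i=ni^{-6}$ and $\Lambda_l=l^{-6}$. Then
$$W=\sum_{m=1}^n(2m-1)m^{-3}<4.$$
As $\epsilon\to0$, our method uses $O(R\sqrt{\chi/\epsilon})$ partial gradients, where $\chi=O(\log 2n)$. The non-proximal bound of [12] is of order at least $n^2R/\sqrt\epsilon$.

Now consider any algorithm that calls only whole gradients $\nabla f_i$ and whole block gradients $\nabla_lF$, in any mixture. Each call costs $n$ partial gradients. The class contains all instances with pattern $\{(1,1)\}$, and on these a call is simulated by one query. By Theorem 1(a), the algorithm pays $\Omega(nR/\sqrt\epsilon)$.

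### 5.2 Sparse Data

Suppose we know only that each $g_i$ is $\ell$-smooth along each single block, as happens when the data entries are bounded. View $E$ as a bipartite graph on samples and blocks. The resulting constants give the two one-sided methods the coefficients
$$\sqrt\ell\sum_i\deg(i)^{3/2}\qquad\text{and}\qquad\sqrt\ell\sum_l\deg(l)^{3/2}.$$
Let $k$ be the degeneracy of the graph, that is, the largest minimum degree of a subgraph.

**Corollary 3.** Corollary 1 applies with $\chi=1$ and $V\le2|E|\sqrt{k\ell}$.

*Proof.* Take $\Lambda_l=\ell\deg(l)$, omitting isolated blocks. Summing the termwise smoothness bounds gives (3) with $\chi=1$.

Repeatedly delete a vertex of minimum degree, and let it own its remaining edges. Each vertex owns at most $k$ edges. By Fact 1 we may take $M_i\le k\ell$, so $E_1$ contributes at most $|E|\sqrt{k\ell}$ to $V$. Block $l$ owns at most $\min\{k,\deg(l)\}\le\sqrt{k\deg(l)}$ edges, so $E_2$ contributes at most $\sum_l\deg(l)\sqrt{k\ell}=|E|\sqrt{k\ell}$. ∎

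Theorem 1 with $L_i=n\ell$ and $\Lambda_l=\ell$ gives the lower coefficient $|E|\sqrt\ell$. Corollary 3 is thus tight on every pattern of bounded degeneracy. For example, an $n\times n$ pattern made of the diagonal, the first row and the first column has optimal coefficient $\Theta(n\sqrt\ell)$. Both one-sided bounds are of order $n^{3/2}\sqrt\ell$.

### 5.3 The Factor $\sqrt B$ in Proximal AVRBCD

In epoch $s$, AVRBCD [12, Algorithm 1] repeatedly makes a proximal step of size $\eta_s$ on a uniformly random block of $z$ and sets
$$x_k=\alpha_{1,s}x_{k-1}+\alpha_{2,s}z_{k-1}+\alpha_{3,s}\tilde x^s+\alpha_{2,s}B(z_k-z_{k-1}).$$
The snapshot $\tilde x^{s+1}$ is a uniformly random iterate of the epoch, and $z_0=\tilde x^0=x_0$. The three weights sum to one. In the proximal case they satisfy
$$\alpha_{2,0}=\alpha_{3,0}=\frac1{2B},\qquad \frac{\alpha_{2,s+1}^2}{\alpha_{2,s}^2}=1-\alpha_{2,s+1},\qquad \alpha_{1,s+1}=\alpha_{1,s}(1-\alpha_{2,s+1}).$$
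The step sizes $\eta_s$ are nondecreasing.

**Proposition 2.** Take scalar blocks, $f_i=0$, $x_0=(1,\dots,1)$, and $P=\lambda\|\cdot\|_1$ with $\lambda\ge1/\eta_0$. For all $n$, $B$, $s$ and every epoch length,
$$\mathbb E\Delta(\tilde x^s)\ge\frac{2B}{(s+2B)^2}\,\Delta(x_0).$$

*Proof.* A sampled coordinate of $z$ becomes zero, so $\mathbb E[z_k-z_{k-1}]=-\mathbb Ez_{k-1}/B$. Consequently
$$\mathbb Ex_k=\alpha_{1,s}\mathbb Ex_{k-1}+\alpha_{3,s}\mathbb E\tilde x^s .$$
Put $p_s=\prod_{t<s}\alpha_{3,t}/(1-\alpha_{1,t})$, a decreasing sequence. Suppose that the mean iterate and the mean snapshot are entrywise at least $p_s$ when epoch $s$ begins. Because $\alpha_{1,s}p_{s+1}+\alpha_{3,s}p_s=p_{s+1}$, all mean iterates of that epoch are at least $p_{s+1}$. By induction $\mathbb E\tilde x^s\ge p_s$ entrywise, and so $\mathbb E\Delta(\tilde x^s)\ge p_s\Delta(x_0)$.

The recursions give $(1-\alpha_{1,t})/\alpha_{2,t}^2=\alpha_{3,t+1}/\alpha_{2,t+1}^2$. The product therefore telescopes to $p_s=2B\alpha_{2,s}^2/\alpha_{3,s}\ge2B\alpha_{2,s}^2$. They also give $1/\alpha_{2,s+1}\le1/\alpha_{2,s}+1$, whence $\alpha_{2,s}\ge1/(s+2B)$. ∎

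For $\epsilon\le\Delta(x_0)/(8B)$, AVRBCD thus needs at least $\sqrt{B\Delta(x_0)/(2\epsilon)}$ epochs. When $\lambda$ is large, $\Delta(x_0)$ dominates the distance term in Corollary 2 of [12], so the factor $\sqrt B$ cannot be removed from that statement.

## 6 Conclusion

At high accuracy, the partial gradient complexity of (1) is governed by $W$. With unequal constants, attaining it can require sampling both components and blocks.

The bounds count queries rather than arithmetic, and the hard instances use large blocks and components of high rank. We have not determined the optimal additive term, or whether the factor $\sqrt{\log(2|E|)}$ is needed without matrix smoothness.

## Appendix

### A Proof of Lemma 1

Stop the algorithm, with output $0$, if it attempts more than $2Q$ queries. By Markov's inequality, the event $\mathcal F$ that it finishes without being stopped has probability at least $1/2$.

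**Revealing the rotations.** We sample the $U_l$ gradually. Let $q_e$ be the number of queries made so far to the pair $e$. Let $\mathbf e$ be the first basis vector of $\mathbb R^M$, and let $S\subseteq\mathbb R^M$ be a subspace, initially zero.

Define $\mathcal K_l$ to be the space of tuples $(X_{1l},\dots,X_{nl})$ in which

- the first $q_{il}$ rows of $X_{il}$ lie in $S+\mathbb R\mathbf e$, and
- all later rows lie in $S$.

We maintain the following invariant. The history determines $U_l$ on $\mathcal K_l$. Given the history, the $U_l$ are independent and uniform among the orthogonal maps with those restrictions. Revealing $U_l$ on a larger subspace determined by the history preserves this property.

Consider a query $(i,l,x)$. We process it in two stages.

*Locating $x$.* For each block $l'$, draw a fresh standard Gaussian tuple $\Gamma_{l'}$. Decompose $[x]_{l'}=u+u^\perp$, where $u\in U_{l'}\mathcal K_{l'}$ and $u^\perp$ is orthogonal to that space. The preimage of $u$ is known. The preimage of $u^\perp$ is uniform on the sphere of radius $\|u^\perp\|$ in $\mathcal K_{l'}^\perp$. We may therefore generate it by projecting $\Gamma_{l'}$ onto $\mathcal K_{l'}^\perp$ and rescaling. Given this preimage, the rest of $U_{l'}$ is again uniform.

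Now add all rows of all the $\Gamma_{l'}$ to $S$, and reveal the rotations on the enlarged spaces. The preimage of $[x]_{l'}$ belongs to the span of $\Gamma_{l'}$ and the old $\mathcal K_{l'}$. It therefore belongs to the new $\mathcal K_{l'}$, and the invariant is restored.

*Answering.* The history now determines all the matrices $X_e$, and hence all function values at $x$. The preimage of $\nabla_lg_i(x)$ has a single nonzero matrix, namely $T_{il}X_{il}$ with $\beta_{il}$ subtracted from its $(1,1)$ entry. Since $T_{il}$ is tridiagonal, this tuple belongs to $\mathcal K_l$ once $q_{il}$ is increased by one. Increase $q_{il}$ and reveal $U_l$ on the new space. This determines the answer.

Finally, locate the output $\hat x$ in the same way, and call its matrices $\hat X_e$. All rows of $\hat X_e$ after the first $q_e$ lie in $S$.

Adding unused Gaussian vectors if needed, we may assume that $S$ is spanned by exactly $(\lfloor2Q\rfloor+1)nBN\le M/4$ independent standard Gaussian vectors.

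**Bounding the error.** Let $\sigma$ be the length of the projection of $\mathbf e$ onto $S^\perp$, and let $s$ be the unit vector along that projection. Almost surely $\sigma>0$, and rotational invariance gives $\mathbb E(1-\sigma^2)\le1/4$.

The instance has the minimizer $X_e^*=u_e^*\mathbf e^\top$. We have $X_e^*s=\sigma u_e^*$, while $\hat X_es$ is supported on the first $q_e$ entries. Hence
$$\begin{aligned}
\Delta(\hat x)&\ge\sum_{e\in E}\tfrac12\operatorname{tr}\big((\hat X_e-X_e^*)^\top(T_e+\mu I)(\hat X_e-X_e^*)\big)\\
&\ge\sum_{e\in E}\tfrac12(\hat X_es-\sigma u_e^*)^\top(T_e+\mu I)(\hat X_es-\sigma u_e^*)\\
&\ge\sigma^2\sum_{e\in E}\delta_e(q_e).
\end{aligned}$$
On $\mathcal F$, the point $\hat x$ is the output of the original algorithm and $\sum_eq_e\le2Q$. The lemma follows from $\mathbb E[\sigma^2\mathbf 1_{\mathcal F}]\ge\frac12-\frac14$. ∎

### B Proof of Lemma 2

Condition on the state before iteration $k$. Write $A=A_k$, $A'=A_{k+1}$, $x=x_k$, $z=z_k$ and $G=\sum_j\nabla F_j(y_j)$. Define
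$$\zeta_{il}=\nabla_lg_i(y_{j(i)})-\nabla_lg_i(w_{j(i)}),\qquad \mathcal N=\sum_{(i,l)\in E_1}\frac{\|\zeta_{il}\|^2}{r_{j(i)}}.$$

**Coupling step.** Put $x_j^-=(Ax-bw_j)/(A-b)$. Then $(A'-b)y_j=(A-b)x_j^-+az$. Apply the gradient inequality for $F_j$ at $y_j$ to the points $x_j^-$ and $x^*$, with weights $A-b$ and $a$. This gives
$$(A-b)F_j(x_j^-)+aF_j(x^*)\ge(A'-b)F_j(y_j)+a\langle\nabla F_j(y_j),x^*-z\rangle .$$
Summing over $j$,
$$\Psi(A',y,w)\le\Psi(A,x,w)+aF(x^*)+a\langle G,z-x^*\rangle. \tag{4}$$

**Block events.** Suppose that block $l$ is drawn, and put $\delta=[z_{k+1}-z]_l$. Replacing $y$ by $x_{k+1}$ moves block $l$ of every $y_j$ by $\eta_l\delta/(A'-b)$. We have $A'-b\ge A_0/2$ and $\chi\Lambda_l\eta_l^2\le A_0/16$. So (3) gives
$$\Psi(A',x_{k+1},w)-\Psi(A',y,w)\le\eta_l\langle[G]_l,\delta\rangle+\tfrac1{16}\|\delta\|^2 .$$
Optimality of the proximal step gives
$$\tfrac12\|z_{k+1}-x^*\|^2-\tfrac12\|z-x^*\|^2+\eta_lP_l([z_{k+1}]_l)\le\eta_lP_l([x^*]_l)-\eta_l\langle v,[z_{k+1}-x^*]_l\rangle-\tfrac12\|\delta\|^2 .$$

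Add these inequalities and use
$$\eta_l\langle[G]_l-v,\delta\rangle\le\eta_l^2\|[G]_l-v\|^2+\tfrac14\|\delta\|^2.$$
After the coupling step, the event therefore changes the first three terms of the potential by at most
$$\eta_l\Big(P_l([x^*]_l)-P_l([z]_l)-\langle v,[z-x^*]_l\rangle\Big)+\eta_l^2\|[G]_l-v\|^2 .$$

Given $l$, the estimator $v$ has mean $[G]_l$. By independence of the $\xi_i$,
$$\mathbb E\|[G]_l-v\|^2=\sum_{i:(i,l)\in E_1}\Big(\frac1{\pi_{il}}-1\Big)\|\zeta_{il}\|^2\le c_l\sum_{i:(i,l)\in E_1}\frac{\|\zeta_{il}\|^2}{r_{j(i)}}.$$
Multiply the bound on the change by the probability $c_l/Z$, and sum over $l$. Since $c_l\eta_l/Z=a$ and $c_l^2\eta_l^2=A_0/16$, the expected contribution of block events is at most
$$a\big(P(x^*)-P(z)\big)-a\langle G,z-x^*\rangle+\frac{A_0}{16Z}\mathcal N. \tag{5}$$

**Class events.** Suppose that class $j$ is drawn. Since $A'y=(A'-b)y_j+bw_j$, setting $w_j=y$ lowers $\Psi(A',y,w)$ by
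$$(A'-b)F_j(y_j)+bF_j(w_j)-A'F_j(y)=(A'-b)D_{F_j}(y_j,y)+bD_{F_j}(w_j,y).$$

Apply Fact 2 to each $g_i$ in the class, along the blocks it owns and with constant $r_j^2\ge M_i$. Using $A'-b\ge b$ and $\|p\|^2+\|q\|^2\ge\frac12\|p-q\|^2$, the decrease is at least
$$\frac b{4r_j^2}\sum_{(i,l)\in E_1:\ j(i)=j}\|\zeta_{il}\|^2 .$$
This event has probability $r_j/Z$, and $b=A_0/2$. The expected contribution of class events is therefore at most
$$-\frac{A_0}{8Z}\mathcal N. \tag{6}$$

The last two terms of the potential change by $aP(z)-aF^P(x^*)$. Adding this to (4), (5) and (6) yields
$$\mathbb E[\Phi_{k+1}-\Phi_k]\le-\frac{A_0}{16Z}\mathcal N\le0. \qquad ∎$$
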